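# Popular Assortments with Endogenous Pricing Under Hierarchical Choice: Which Operational Costs Preserve the Structure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a retailer who chooses an assortment and prices under nested logit demand and pays an operational cost that depends on each product's sales. For consumers who choose a product type before a brand, Kök and Xu (2011) showed that a more popular type is optimally offered by at least as many brands. Their result assumes two identical brands and a fixed-plus-linear cost. We prove it for any number of brands and for every smooth cost whose average cost minus marginal cost strictly decreases with volume. This class includes the economic order quantity (EOQ) and newsvendor costs. Brands may differ, provided that brands and types are consistently ranked and brand differences are no larger for more popular types. Under these conditions, some optimal assortment is a staircase in the brand–type grid, whichever attribute consumers choose first. Among concave costs whose average cost grows faster than logarithmically as sales vanish, we obtain two exact characterizations. With two choice stages, our cost condition is necessary and sufficient for the property of Kök and Xu to hold at every optimum of every ranked instance. With three or more stages and additive utilities, an optimal staircase always exists if and only if the cost is fixed-plus-linear.

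*Key words:* assortment planning; pricing; economies of scale; inventory costs; nested multinomial logit model

## 1. Introduction

Retailers often build assortments by ranking products and keeping those at the top. When products differ in both brand and type, this rule makes two claims. Within a group of close substitutes, the more popular products should be kept. Across groups, a more popular group should receive at least as many products. The second claim is delicate under economies of scale, because a group with high sales may be exactly where it pays to concentrate volume on one product.

Kök and Xu (2011) study these questions with endogenous prices under the nested multinomial logit (NMNL) model. In their brand-primary model, consumers choose a brand first, and each brand optimally offers its most popular types under any concave operational cost. In their type-primary model, consumers choose a type first, and their Proposition 6 establishes the claim across groups. That proposition requires two brands, equal utilities for the two brands, and a fixed-plus-linear cost. It therefore does not cover the inventory costs that motivate their model and appear in their numerical study.

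We determine how far this structure extends and obtain three main results.

First, we identify a sufficient condition on costs: the gap between average and marginal cost strictly decreases with volume. We call this *diminishing economies of scale*. Under this condition and a consistent ranking of utilities, some optimal assortment is a *staircase* under either hierarchy. Each brand offers its most popular types, and a stronger brand offers every type that a weaker brand offers. The number of brands is arbitrary, procurement costs may differ across products, and the operational cost need not be concave.

Second, the condition is exact among concave costs whose average cost grows faster than logarithmically as sales vanish. If such a cost violates it, then in some instance with identical brands, an optimal solution gives a less popular type more brands. We also give a two-brand example in which every optimal solution does so. Thus the proposition of Kök and Xu cannot be extended to all concave costs.

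Third, we consider longer hierarchies, such as brand, then type, then size, with additive utilities. Within the same class of concave costs, only fixed-plus-linear costs guarantee an optimal staircase once there are three stages.

The optimality of popular sets goes back to van Ryzin and Mahajan (1999), who assume the multinomial logit (MNL) model and identical exogenous prices. Maddah and Bish (2007) derive dominance relations between products under the MNL model with endogenous prices. Tarhini et al. (2023) study newsvendor costs under the NMNL model. They impose equal margins and treat the assortment problem with exogenous prices. To our knowledge, Proposition 6 of Kök and Xu remains the closest result on how variety is divided among nests when prices are free and operational costs are present.

A second stream develops optimization methods for nested models. It includes work on pricing (Li and Huh 2011, Gallego and Wang 2014, Pham and Mai 2026b), constrained assortments (Gallego and Topaloglu 2014), multistage trees (Li et al. 2015), and overlapping nests (Pham and Mai 2026a). These papers do not address how economies of scale shape the assortment. We borrow from this stream the use of sales, rather than prices, as decision variables. Each nest then poses an allocation problem with nonconcave returns, related to the problems with S-shaped returns in Ginsberg (1974) and Bobtcheff et al. (2008). Our argument does not assume that returns are S-shaped.

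Section 2 sets up the model. Sections 3 and 4 treat the two hierarchies, and §5 treats longer ones. Section 6 compares the results, and §7 concludes. Proofs are collected in the appendix.

## 2. Model

There are brands $b=1,\dots,m$ and types $t=1,\dots,n$. Product $(b,t)$ has mean utility $u_{bt}$, procurement cost $c_{bt}$, and, if offered, price $r_{bt}\in\mathbb R$. The no-purchase option has mean utility $u_0$. We measure popularity by the *net utility*
$$\theta_{bt}=u_{bt}-c_{bt}-u_0 .$$

The nests are the brands in the brand-primary model and the types in the type-primary model. When an argument applies to both, we index nests by $i$ and the products of a nest by $j=1,\dots,J$. The scale parameter is $\sigma>0$ within nests and $\mu\ge\sigma$ across nests. If nest $i$ offers the set $S_i$, then
$$I_i=\sigma\ln\sum_{j\in S_i}e^{(u_{ij}-r_{ij})/\sigma},\qquad P(j\mid i)=e^{(u_{ij}-r_{ij}-I_i)/\sigma},\qquad P(i)=\frac{e^{I_i/\mu}}{e^{u_0/\mu}+\sum_k e^{I_k/\mu}} .$$
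With market size $M$, expected sales are $q_{ij}=MP(i)P(j\mid i)$ for offered products and zero otherwise.

A product with sales $q$ incurs the operational cost $C(q)$. Throughout, $C$ is nonnegative and continuously differentiable on $(0,\infty)$, and $C(0)=0$. A fixed cost is a jump at zero. Under centralized management, one manager chooses the assortment and prices to maximize
$$\Pi=\sum_{i,j}\,[(r_{ij}-c_{ij})q_{ij}-C(q_{ij})].$$
Under decentralized management, the brands choose their assortments and prices simultaneously, each maximizing its own profit. For a given $C$, an *instance* is a choice of $m,n,M,\sigma,\mu$, and $\theta$. Kök and Xu take $m=2$, $M=\sigma=1$, and a common procurement cost.

**Costs.** Let $A(q)=C(q)/q$ be the average cost, and let
$$\rho(q)=A(q)-C'(q)=-qA'(q).$$

**Definition 1.** The cost $C$ has *diminishing economies of scale* (DES) if $\rho$ is strictly decreasing. Equivalently, $A$ is a strictly convex function of $\ln q$.

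Under DES, each doubling of volume lowers the average cost by less than the previous doubling did. The condition holds for
$$C(q)=\kappa+\alpha q+\sum_l k_lq^{\beta_l}$$
whenever the coefficients are nonnegative, $0<\beta_l\ne1$, and $\kappa+\sum_lk_l>0$. Indeed, $\rho(q)=\kappa/q+\sum_lk_l(1-\beta_l)q^{\beta_l-1}$. This family contains the fixed, EOQ, and newsvendor costs described by Kök and Xu, convex congestion costs, and their sums.

Our converse results use the following class.

**Definition 2.** The cost $C$ is *lumpy* if it is concave and $A(q)/\ln(1/q)\to\infty$ as $q\downarrow0$.

Every concave cost with a positive fixed part is lumpy, and so is $q^\beta$ for $0<\beta<1$. A converse needs some restriction of this kind, because with a purely linear cost it is optimal to offer everything.

**Utilities.** We use the following notion of a consistent ranking.

**Definition 3.** Net utilities are *ranked* if $\theta_{bt}$ is nonincreasing in $b$ and in $t$, and
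$$\theta_{bt}-\theta_{b't}\le\theta_{bt'}-\theta_{b't'}\qquad\text{for all } b<b',\ t<t'. \tag{1}$$
They are *strictly ranked* if, in addition, $\theta_{bt}$ is strictly decreasing in both indices.

Condition (1) says that a brand's advantage is no larger for popular types than for niche types. It is unchanged if brands and types exchange roles. It holds with equality for identical brands and, more generally, for *additive* net utilities, which are the sum of a brand term and a type term.

An assortment is a *staircase* if, whenever it contains $(b,t)$, it contains every $(b',t')$ with $b'\le b$ and $t'\le t$. Figure 1 shows an example.

**Figure 1. A Staircase Assortment**

| | Type 1 | Type 2 | Type 3 | Type 4 | Type 5 |
|---|:-:|:-:|:-:|:-:|:-:|
| Brand 1 | ● | ● | ● | ● | |
| Brand 2 | ● | ● | | | |
| Brand 3 | ● | | | | |

**Sales as decisions.** Let $Q_i=\sum_jq_{ij}$ and $Q=\sum_iQ_i$. As in Berry (1994) and Li and Huh (2011), the choice probabilities can be inverted. Each $\mathbf q\ge0$ with $Q<M$ results from offering the products with $q_{ij}>0$ at the prices
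$$r_{ij}-c_{ij}=\theta_{ij}-\sigma\ln\frac{q_{ij}}{Q_i}-\mu\ln\frac{Q_i}{M-Q}. \tag{2}$$
With $0\ln0=0$, the category profit becomes
$$\Pi(\mathbf q)=\sum_{i,j}\,[\theta_{ij}q_{ij}+f(q_{ij})]+\Gamma(Q_1,Q_2,\dots), \tag{3}$$
where
$$f(q)=-\sigma q\ln q-C(q),\qquad \Gamma=-(\mu-\sigma)\sum_iQ_i\ln Q_i+\mu Q\ln(M-Q).$$
The function $\Gamma$ is symmetric and depends only on the nest totals. Hence, at an optimum, a nest with net utilities $\mathbf a$ and total sales $T$ solves
$$\mathcal A(\mathbf a,T):\qquad \max\Big\{\sum_j\,[a_jq_j+f(q_j)]\ :\ \mathbf q\ge0,\ \sum_jq_j=T\Big\}.$$
Let $N(\mathbf q)$ denote the number of positive entries of $\mathbf q$. Our comparisons across nests rest on the following property.

**Proposition 1.** *Suppose that $C$ has DES. Let $\mathbf a$ and $\mathbf a'$ be nonincreasing vectors such that $a'_j-a_j$ is nondecreasing in $j$, and let $0<T<T'$. If $\mathbf q$ solves $\mathcal A(\mathbf a,T)$ and $\mathbf q'$ solves $\mathcal A(\mathbf a',T')$, then $N(\mathbf q')\ge N(\mathbf q)$.*

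Thus a nest that sells more, and whose products are at least as evenly matched, uses at least as many products. The allocation problem need not be concave, and its solution can jump as $T$ grows. The proposition shows that no jump reduces variety.

## 3. The Brand-Primary Choice Model

### 3.1. Centralized Management

**Proposition 2.** *Consider centralized management in the brand-primary model.*

*(i) For any $C$ and any net utilities, every optimal solution satisfies $q_{bt}\ge q_{bt'}$ whenever $\theta_{bt}>\theta_{bt'}$.*

*(ii) Suppose that $C$ has DES and net utilities are ranked. If $\theta_{bt}>\theta_{b't}$ for all $t$, then in every optimal solution brand $b$ offers at least as many types as brand $b'$.*

*(iii) If $C$ has DES and net utilities are ranked, some optimal assortment is a staircase. If they are strictly ranked, every optimal assortment is a staircase.*

Part (i) is the popular-set property in Proposition 2 of Kök and Xu. It follows from a simple exchange in (3) and does not require concavity. Parts (ii) and (iii) link the assortments of different brands. There are $\binom{m+n}{m}$ staircases, compared with $(n+1)^m$ combinations of popular sets.

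### 3.2. Decentralized Management

The rivals of brand $b$ affect it only through
$$R_b=1+\sum_{b'\ne b}e^{(I_{b'}-u_0)/\mu},$$
which rises when a rival adds a product or cuts a price.

**Proposition 3.** *Consider decentralized management in the brand-primary model.*

*(i) For any $C$, every best response of brand $b$ satisfies $q_{bt}\ge q_{bt'}$ whenever $\theta_{bt}>\theta_{bt'}$.*

*(ii) If $C$ has DES and $R_b<R_b'$, then every best response to $R_b$ offers at least as many types as every best response to $R'_b$.*

*(iii) If $C$ has DES and net utilities are additive, then in every pure Nash equilibrium a brand with strictly higher sales than another offers at least as many types.*

Kök and Xu show that a brand's equilibrium markup increases with its market share, and they associate a high share with high variety. Part (iii) gives conditions under which this association must hold. We make no claim that an equilibrium exists.

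## 4. The Type-Primary Choice Model

### 4.1. Centralized Management

**Proposition 4.** *Consider centralized management in the type-primary model. Suppose that $C$ has DES and net utilities are ranked.*

*(i) If $\theta_{bt}>\theta_{bt'}$ for all $b$, then in every optimal solution type $t$ is offered by at least as many brands as type $t'$.*

*(ii) Some optimal assortment is a staircase. If net utilities are strictly ranked, every optimal assortment is a staircase.*

Suppose that net utilities strictly decrease in $t$. Part (i) then says that, for every $k$, the types offered by at least $k$ brands are the most popular ones. With two identical brands and $C(q)=\kappa+\alpha q$, $\kappa>0$, the cases $k=1$ and $k=2$ are the union and intersection properties in Proposition 6 of Kök and Xu.

Kök and Xu also observe that an individual brand's optimal assortment need not be a popular set in this model. Part (ii) shows that, under our assumptions, this can happen only because of ties. With strictly ranked net utilities, every brand offers a popular set.

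### 4.2. Necessity of the Cost Condition

**Proposition 5.** *Let $C$ be lumpy. The following statements about the centralized type-primary model are equivalent.*

*(a) $C$ has DES.*

*(b) The conclusion of Proposition 4(i) holds in every instance with ranked net utilities.*

*(c) It holds in every instance with two types and any number of identical brands.*

Exchanging brands and types gives the same characterization for Proposition 2(ii). When DES fails, Proposition 5 provides at least one optimal solution that violates the property. In the next example, which uses the normalization of Kök and Xu, all optimal solutions violate it.

**Example 1.** Take two identical brands and two types, with $M=\sigma=1$, $\mu=2$, $\theta_{b1}=4+\ln0.36$, and $\theta_{b2}=4+\ln0.24$. For $q>0$, let
$$C(q)=\min\{0.1+q\ln3,\ 0.3\},$$
with the corner slightly rounded. For each product, the retailer pays either a small fee plus a handling charge or a larger flat fee. In every optimal solution, one brand sells $0.3$ units of type 1, and both brands sell $0.1$ units of type 2. The less popular type has more brands.

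Kök and Xu report that their type-primary results hold for all concave costs when prices are identical and exogenous. Example 1 shows that this does not carry over to endogenous prices. The next example shows that condition (1) cannot simply be dropped.

**Example 2.** Let $M=\sigma=1$, $\mu=2$, and $C(q)=0.04$ for $q>0$. Let the two brands have $e^{\theta_{bt}}$ equal to $100$ and $5$ for type 1, and $4$ and $3$ for type 2. Net utilities decrease in both indices, but (1) fails. The unique optimal assortment offers type 1 from brand 1 only and type 2 from both brands.

## 5. Longer Choice Hierarchies

Now let a product be a vector $x=(x_1,\dots,x_d)$ of attribute levels, with $1\le x_l\le n_l$. Net utilities are additive, $\theta_x=\sum_l a^l_{x_l}$, and each $a^l_h$ is nonincreasing in the level $h$.

Consumers follow the $d$-stage NMNL model. They choose attribute 1 or the no-purchase option, then attribute 2, and so on, with scale parameters $\mu_1\ge\dots\ge\mu_d>0$. Let $Q_{x_1\dots x_l}$ be the total sales of products whose first $l$ attributes are $x_1,\dots,x_l$. Equation (2) becomes
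$$r_x-c_x=\theta_x-\mu_1\ln\frac{Q_{x_1}}{M-Q}-\sum_{l=2}^d\mu_l\ln\frac{Q_{x_1\dots x_l}}{Q_{x_1\dots x_{l-1}}}. \tag{4}$$
An assortment is a staircase if, whenever it contains $x$, it contains every $x'\le x$.

**Proposition 6.** *Consider centralized management with additive net utilities.*

*(i) Let $C(q)=\kappa+\alpha q$ for $q>0$. For every $d$, the products can be listed so that every initial segment of the list is a staircase and some initial segment, possibly empty, is optimal. The list does not depend on $\kappa$, $\alpha$, or $M$.*

*(ii) Let $C$ be lumpy and not of this form. Then there is an instance with three attributes, each with two strictly ordered levels, in which no optimal assortment is a staircase.*

Appending attributes with a single level extends part (ii) to every $d\ge3$. Hence, for lumpy costs and $d\ge3$, an optimal staircase exists in every instance if and only if the cost is fixed-plus-linear.

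Part (i) applies classical marginal allocation (Fox 1966), and the main content is part (ii). The reason for the failure is that adding a product raises the optimal sales of its branch by a discrete amount. Unless the cost is fixed-plus-linear, opening a new nest and extending an existing nest can add different amounts. Two branches with slightly different popularity can then prefer different additions, so that neither assortment contains the other. This happens even with the EOQ cost.

## 6. Summary and Comparison of the Models

Table 1 compares the centralized results with those of Kök and Xu.

**Table 1. Structure of Optimal Assortments with Endogenous Pricing**

| Property | Kök and Xu (two brands) | This paper (any number of brands) | Cost condition exact among lumpy costs? |
|---|---|---|---|
| Brand-primary: each brand offers a popular set | Concave cost | Any cost | No condition needed |
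| Brand-primary: a stronger brand offers at least as many types | Not treated | DES, ranked net utilities | Yes |
| Type-primary: a more popular type has at least as many brands | Fixed-plus-linear cost, identical brands | DES, ranked net utilities | Yes |
| Three or more stages: some optimal assortment is a staircase | Not treated | Fixed-plus-linear cost, additive net utilities | Yes |

The admissible costs narrow as the comparison moves up the hierarchy. Comparing products within a nest requires no assumption on the shape of the cost. Comparing nests requires DES, and comparing groups of nests requires a fixed-plus-linear cost. With two stages, DES, and ranked net utilities, the same family of staircases contains an optimum under both hierarchies, although the best staircase may differ.

## 7. Conclusion

For two-stage choice with ranked net utilities, a category manager who faces standard inventory costs can restrict attention to staircases. The cost condition is easy to check, because it involves only average and marginal cost. Concavity alone is not enough. With a third choice stage, even standard inventory costs can make every staircase suboptimal.

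Our analysis keeps several assumptions of Kök and Xu: a common cost function, a common price sensitivity, and a common scale parameter at each stage. We have not extended their results for the decentralized type-primary model. There, rival brands share each nest, so a brand's problem does not separate as in (3). Whether DES also orders the equilibrium assortments of that model remains open.

## Appendix

The function $f$ is continuous on $(0,\infty)$ and, because $C\ge0$, upper semicontinuous at zero. Also, $\Pi\to-\infty$ as $Q\to M$. Hence the profit and allocation problems have optimal solutions.

The optimal value of $\mathcal A(\mathbf a,T)$ is continuous in $T>0$. To see this, write $\mathbf q=T\mathbf s$ with $\mathbf s$ in the unit simplex. The objective is jointly upper semicontinuous, so the value is upper semicontinuous. The objective is continuous in $T$ for each fixed $\mathbf s$, so the value is also lower semicontinuous.

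Call an allocation *sorted* if its entries are nonincreasing. When $\mathbf a$ is nonincreasing, sorting a solution preserves its optimality and its number of positive entries. Write $\tau_l(\mathbf q)=\sum_{j\ge l}q_j$. If $\mathbf q$ solves $\mathcal A(\mathbf a,T)$, then its tail $(q_l,\dots,q_J)$ solves $\mathcal A((a_l,\dots,a_J),\tau_l(\mathbf q))$.

For Lemmas 1 and 2, assume DES and let $\psi(q)=f(q)/q=-\sigma\ln q-A(q)$. Then
$$q\psi'(q)=\rho(q)-\sigma,\qquad f'(q)=\psi(q)+\rho(q)-\sigma. \tag{5}$$
Let $z=\inf\{q>0:\rho(q)\le\sigma\}$. This number is finite, since otherwise $A(q)\le A(1)-\sigma\ln q<0$ for large $q$. It may be zero. By (5), $\psi$ is strictly increasing below $z$ and strictly decreasing above $z$.

**Lemma 1.** *If $x>z/2$ and $y>\max\{x,z\}$, then $f'(x)>f'(y)$.*

*Proof.* By (5), $f'$ is strictly decreasing above $z$, which settles the case $x\ge z$. If $z/2<x<z$, then $\rho(z)=\sigma$, and
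$$\psi(z)-\psi(x)=\int_x^z\frac{\rho(v)-\sigma}{v}\,dv\le(\rho(x)-\sigma)\ln2\le\rho(x)-\sigma .$$
Hence $f'(x)\ge\psi(z)=f'(z)>f'(y)$. □

**Lemma 2.** *Let $\mathbf a$ be nonincreasing, and let $\mathbf q$ be a sorted solution of $\mathcal A(\mathbf a,T)$ with $N(\mathbf q)=k\ge2$. Then $q_j>z/2$ for all $j<k$, and $T>\sum_{j<k}\max\{q_j,z\}$.*

*Proof.* We claim that
$$q_k>\sum_{j<k}(z-q_j)^+. \tag{6}$$
If not, choose $\delta_j\in[0,(z-q_j)^+]$ with $\sum_{j<k}\delta_j=q_k$. Drop product $k$ and add $\delta_j$ to each product $j<k$. Whenever $\delta_j>0$, we have $q_k\le q_j<q_j+\delta_j\le z$, so
$$a_j+\psi(q_j+\delta_j)>a_j+\psi(q_j)\ge a_k+\psi(q_k).$$
The objective is $\sum_jq_j[a_j+\psi(q_j)]$, summed over the products sold. Every affected unit now earns strictly more, which contradicts optimality. This proves (6).

For $j<k$, (6) gives $q_j\ge q_k>z-q_j$, which is the first assertion. Adding $\sum_{j<k}q_j$ to both sides of (6) gives the second. □

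**Proof of Proposition 1.** *Step 1: the case $\mathbf a'=\mathbf a$.* Let $k=N(\mathbf q)$. We may assume $k\ge2$. Let $F(U)$ be the value of $\mathcal A(\mathbf a,U)$, and let $F^-(U)$ be its value when only products $1,\dots,k-1$ may be used. The difference $G=F-F^-$ is continuous and nonnegative. By sorting, $G(U)=0$ if and only if some solution at $U$ uses fewer than $k$ products.

We claim that if some solution at $U$ uses at least $k$ products, then $G(U+\varepsilon)>G(U)$ for all small $\varepsilon>0$.

Let $\mathbf x$ be such a solution, sorted. By Lemma 2, $x_j>z/2$ for $j<k$, and
$$\Delta=U-\sum_{j<k}\max\{x_j,z\}>0 .$$
Take $0<\varepsilon<\Delta/(k-1)$, and let $\mathbf y$ attain $F^-(U+\varepsilon)$. Because $\sum_{j<k}y_j>U$, some $j<k$ satisfies $y_j>\max\{x_j,z\}+\varepsilon$. Adding $\varepsilon$ to $x_j$ and subtracting it from $y_j$ gives
$$F(U+\varepsilon)\ge F(U)+a_j\varepsilon+f(x_j+\varepsilon)-f(x_j),$$
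$$F^-(U)\ge F^-(U+\varepsilon)-a_j\varepsilon-f(y_j)+f(y_j-\varepsilon).$$
Adding these inequalities and applying Lemma 1 proves the claim:
$$G(U+\varepsilon)-G(U)\ge\int_0^\varepsilon[f'(x_j+v)-f'(y_j-\varepsilon+v)]\,dv>0 .$$

Now suppose that $N(\mathbf q')<k$, so that $G(T')=0$. The claim at $U=T$ shows that $G$ has a positive maximum on $[T,T']$. This maximum is attained at some $U<T'$. Every solution at that $U$ uses at least $k$ products, so the claim contradicts maximality.

*Step 2: general $\mathbf a'$.* By Step 1, it suffices to show that $\mathcal A(\mathbf a',T)$ has a solution with at least $N(\mathbf q)$ products.

Let $d_j=a'_j-a_j$. Adding the constant $d_1$ to all utilities changes no solution. We then reach $\mathbf a'$ by moves $l=2,\dots,J$, where move $l$ adds $d_l-d_{l-1}\ge0$ to coordinates $l,\dots,J$. Among the gaps between adjacent coordinates, this move changes only the gap between $l-1$ and $l$, and it sets that gap to its final value. All intermediate vectors are therefore nonincreasing.

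Consider a move with $d_l>d_{l-1}$. Let $\mathbf x$ and $\mathbf y$ be sorted solutions before and after it. We show that some solution after the move has at least $N(\mathbf x)$ products, so assume $N(\mathbf y)<N(\mathbf x)$. Adding the two optimality inequalities gives $\tau_l(\mathbf y)\ge\tau_l(\mathbf x)$. If equality holds, both inequalities are tight, and $\mathbf x$ remains optimal after the move.

If instead $\tau_l(\mathbf y)>\tau_l(\mathbf x)$, then $l\le N(\mathbf y)<N(\mathbf x)$, so both tail sums are positive. The two tails solve allocation problems whose utilities differ by a constant. Step 1 applied to the tails gives $N(\mathbf y)\ge N(\mathbf x)$, a contradiction. □

**Proof of Proposition 2.** We use nest notation.

(i) If $\theta_{ij}>\theta_{ij'}$ and $q_{ij}<q_{ij'}$, exchanging the two sales levels increases (3) by $(\theta_{ij}-\theta_{ij'})(q_{ij'}-q_{ij})>0$.

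(ii) Take any optimal solution and sort each nest. This preserves optimality and the number of products in each nest. Consider nests $i<k$ with sales vectors $\mathbf x$ and $\mathbf y$, and suppose that $N(\mathbf x)<N(\mathbf y)$. Because net utilities are ranked, $d_j=\theta_{ij}-\theta_{kj}$ is nonnegative and nondecreasing in $j$.

We first show that $\tau_l(\mathbf x)\le\tau_l(\mathbf y)$ for every $l$. If this fails for some $l$, then $l\le N(\mathbf x)<N(\mathbf y)$, so $\tau_l(\mathbf x)>\tau_l(\mathbf y)>0$. Proposition 1 applied to the two tails gives $N(\mathbf x)\ge N(\mathbf y)$, a contradiction.

Now give $\mathbf y$ to nest $i$ and $\mathbf x$ to nest $k$. Since $\Gamma$ is symmetric, the profit changes by
$$\sum_jd_j(y_j-x_j)=\sum_l(d_l-d_{l-1})\,[\tau_l(\mathbf y)-\tau_l(\mathbf x)]\ge0,$$
where $d_0=0$. The exchanged solution is therefore also optimal.

Because $y_1>0$, the derivative of (3) with respect to $q_{k1}$ vanishes at the original solution. Likewise, the derivative with respect to $q_{i1}$ vanishes at the exchanged solution. By the symmetry of $\Gamma$, these derivatives differ by exactly $d_1$. Hence $d_1=0$, which is impossible if $\theta_{ij}>\theta_{kj}$ for all $j$.

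(iii) Among optimal solutions with sorted nests, choose one that minimizes $\sum_i iN(\mathbf q_i)$, where $\mathbf q_i$ is the sales vector of nest $i$. If $N(\mathbf q_i)<N(\mathbf q_k)$ for some $i<k$, the exchange above gives another such solution with a smaller sum. So $N(\mathbf q_i)$ is nonincreasing in $i$, and the assortment is a staircase. Under strict ranking, every optimal solution has sorted nests by (i) and nonincreasing counts by (ii). □

**Proof of Proposition 3.** Since $Q_b/(M-Q_b)=e^{(I_b-u_0)/\mu}/R_b$, the profit of brand $b$ as a function of its own sales is
$$\sum_t[\theta_{bt}q_{bt}+f(q_{bt})]-(\mu-\sigma)Q_b\ln Q_b+\mu Q_b\ln(M-Q_b)-\mu Q_b\ln R_b. \tag{7}$$
A best response therefore solves the allocation problem at its own total. Part (i) follows from the exchange used for Proposition 2(i).

For (ii), label the types in decreasing order of the brand's net utilities. Let $Q_b$ and $Q_b'$ be the totals of best responses to $R_b$ and $R'_b$. Adding the two optimality inequalities for (7) gives $Q_b\ge Q'_b$. If $Q'_b=0$, there is nothing to prove. If $Q_b=Q_b'>0$, the first response is optimal against both $R_b$ and $R_b'$. This is impossible, because the derivative of (7) in a positive coordinate cannot vanish for both values. Hence $Q_b>Q_b'>0$, and Proposition 1 applies.

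For (iii), the net utility vectors of any two brands differ by a constant. The claim is trivial if the smaller brand sells nothing. Otherwise it follows from Proposition 1. □

**Proof of Proposition 4.** Definition 3 is symmetric in brands and types, and the proof of Proposition 2 is written for generic nests. Apply it with types as nests. □

The counterexamples below certify optimality by attaining a Lagrangian upper bound, in the manner of Everett (1963). They use two lemmas. For $s>0$, let $Z(s)$ be the set of minimizers of $s\ln q+A(q)$ over $q>0$.

**Lemma 3.** *Let $C$ be lumpy.*

*(a) Each $Z(s)$ is nonempty, and it is a single point $z(s)$ for all but countably many $s$.*

*(b) If every $Z(s)$ is a single point, then $C$ has DES.*

*(c) If $s\,z(s)$ takes the same value at all $s$ for which $Z(s)$ is a single point, then $C$ is fixed-plus-linear.*

*Proof.* (a) The function $s\ln q+A(q)$ tends to infinity as $q\to0$ and as $q\to\infty$. So $Z(s)$ is nonempty and compact. If $s<s'$, $q\in Z(s)$, and $q'\in Z(s')$, adding the optimality inequalities gives $q'\le q$. The open intervals $(\min Z(s),\max Z(s))$ are therefore disjoint, and only countably many are nonempty. We also record the first-order condition
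$$\rho(q)=s\qquad\text{for } q\in Z(s). \tag{8}$$

(b) First, $A$ is strictly decreasing. Otherwise $A(x)\le A(y)$ for some $x<y$, and the line through $(x,C(x))$ and $(y,C(y))$ has a nonpositive intercept. By concavity, $C$ lies on or below this line on $(0,x)$. Then $A$ is bounded near zero, contrary to lumpiness.

The function $z(\cdot)$ is nonincreasing. Its one-sided limits at $s$ belong to $Z(s)$, so it is continuous. For every $q>0$ we have $\ln z(s)\le\ln q+A(q)/s$, so $z(s)\to0$ as $s\to\infty$. If $z(s)$ had a finite limit as $s\to0$, that limit would minimize $A$, which is impossible. Thus $z(\cdot)$ maps onto $(0,\infty)$. Given $q<q'$, write $q=z(s)$ and $q'=z(s')$. Then $s>s'$, and (8) gives $\rho(q)>\rho(q')$.

(c) Let $\kappa$ be the common value. By (a) and (8), $\rho(q)=\kappa/q$ on a dense set, and hence everywhere. So $A'(q)=-\kappa/q^2$ and $A(q)=\kappa/q+\alpha$. □

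**Lemma 4.** *Let $\gamma,\gamma'>0$, $\bar Q_1>\bar Q_2>0$, and $M>\bar Q_1+\bar Q_2$. Define*
$$H(Q_1,Q_2)=-\gamma\sum_{i=1}^2Q_i\ln Q_i+\gamma'(Q_1+Q_2)\ln(M-Q_1-Q_2)$$
*and $e_i=-\partial_iH(\bar Q_1,\bar Q_2)$. Then $e_1>e_2$, and $(\bar Q_1,\bar Q_2)$ is the unique maximizer of $e_1Q_1+e_2Q_2+H$.*

*Proof.* The objective is strictly concave and is stationary at $(\bar Q_1,\bar Q_2)$. Moreover, $e_1-e_2=\gamma\ln(\bar Q_1/\bar Q_2)>0$. □

**Proof of Proposition 5.** Proposition 4 shows that (a) implies (b), and (c) is a special case of (b). Suppose that (a) fails. By Lemma 3(b), there is a $\sigma>0$ such that $Z(\sigma)$ contains two points $z_1<z_2$. Let $L=\min_{q>0}[\sigma\ln q+A(q)]$. Then $f(q)\le-Lq$, with equality exactly when $q\in Z(\sigma)\cup\{0\}$.

Choose an integer $k$ with $kz_2>(k+1)z_1$, and set $\bar Q_1=kz_2$ and $\bar Q_2=(k+1)z_1$. Take $k+1$ brands, any $\mu>\sigma$, and any $M>\bar Q_1+\bar Q_2$. Obtain $e_1>e_2$ from Lemma 4 with $H=\Gamma$, and set $\theta_{bt}=e_t+L$ for every brand. By (3),
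$$\Pi(\mathbf q)\le e_1Q_1+e_2Q_2+\Gamma(Q_1,Q_2)\le e_1\bar Q_1+e_2\bar Q_2+\Gamma(\bar Q_1,\bar Q_2). \tag{9}$$
Equality holds throughout if and only if every positive sales level lies in $Z(\sigma)$ and the nest totals are $\bar Q_1$ and $\bar Q_2$.

This bound is attained when $k$ brands each sell $z_2$ units of type 1 and $k+1$ brands each sell $z_1$ units of type 2. That solution is optimal, so (c) fails. □

**Verification of Example 1.** Before rounding, $\ln q+A(q)$ is the smaller of $\ln q+0.1/q+\ln3$ and $\ln q+0.3/q$. These functions have unique minimizers $0.1$ and $0.3$, and they share the minimum value $L=1+\ln0.3$. So $Z(1)=\{0.1,0.3\}$. A sufficiently small concave rounding of the corner at $q=0.2/\ln3$ changes neither $Z(1)$ nor $L$.

For $(\bar Q_1,\bar Q_2)=(0.3,0.2)$, Lemma 4 gives $e_t+L=4+\ln(1.2\,\bar Q_t)$, which are the stated net utilities. With two brands, equality in (9) holds exactly when type 1 has one product selling $0.3$ and type 2 has two products selling $0.1$ each. □

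**Proof of Proposition 6(i).** For a set $S$ of vectors $(x_l,\dots,x_d)$, let $S_h=\{(x_{l+1},\dots,x_d):(h,x_{l+1},\dots,x_d)\in S\}$. Define
$$W_d(S)=\sum_{h\in S}e^{a^d_h/\mu_d},\qquad W_l(S)=\sum_he^{a_h^l/\mu_l}\,W_{l+1}(S_h)^{\mu_{l+1}/\mu_l}\quad(l<d).$$
Over probability vectors $\mathbf s$, the maximum of $\sum_hs_h(v_h-\mu_l\ln s_h)$ is $\mu_l\ln\sum_he^{v_h/\mu_l}$, and it is attained with all $s_h>0$. Apply this identity to the conditional shares in (4), starting from the last stage. The best profit from a nonempty assortment $S$ is then
$$\max_{0<Q<M}Q\Big[\mu_1\ln W_1(S)-\alpha-\mu_1\ln\frac{Q}{M-Q}\Big]-\kappa|S|. \tag{10}$$
Among assortments of a given size, it is therefore best to maximize $W_1$.

We show by downward induction on $l$ that the vectors $(x_l,\dots,x_d)$ can be listed with three properties:

- Every initial segment is a staircase.
- The segment of length $k$ maximizes $W_l$ among sets of size $k$.
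- Its value $w_l(k)$ is nondecreasing and concave in $k$, with $w_l(0)=0$.

For $l=d$, use the order $1,2,\dots,n_d$. Suppose that the list for $l+1$ is given. Since $\mu_{l+1}\le\mu_l$, the sequence $w_{l+1}(k)^{\mu_{l+1}/\mu_l}$ has increments $\delta_1\ge\delta_2\ge\dots\ge0$. Let $(h,k)$ denote level $h$ followed by the $k$th vector of that list, and give it the index $e^{a^l_h/\mu_l}\delta_k$. List these pairs by decreasing index, breaking ties in favor of smaller $h+k$.

Each $(h,k)$ comes after all other pairs $(h',k')$ with $h'\le h$ and $k'\le k$, so initial segments are staircases. For any $S$, the value $W_l(S)$ is at most the sum of the indices of the pairs $(h,k)$ with $k\le|S_h|$. It is thus at most the sum of the $|S|$ largest indices, and the initial segment attains this bound. These partial sums are nondecreasing and concave, which completes the induction. The list for $l=1$ has the required properties. □

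**Verification of Example 2.** The derivation of (10) does not need additivity. Here it applies with $W_1(S)=\sum_t(\sum_{b:(b,t)\in S}e^{\theta_{bt}})^{1/2}$. For sizes 1 to 4, the largest values of $W_1$ are $10$, $12$, $10+\sqrt7$, and $\sqrt{105}+\sqrt7$. Before fixed costs, (10) gives approximately $2.314$, $2.513$, $2.572$, and $2.594$. With $\kappa=0.04$, size 3 is uniquely best, and only the stated assortment attains $10+\sqrt7$. □

**Proof of Proposition 6(ii).** By Lemma 3(a) and (c), there are $\sigma<\mu$ with $Z(\sigma)=\{z\}$, $Z(\mu)=\{w\}$, and
$$\xi:=\sigma z/\mu\ne w .$$
Use the scale parameters $(\mu_1,\mu_2,\mu_3)=(\nu,\mu,\sigma)$, for any $\nu>\mu$. The three attributes will have utility terms $(e_1,e_2)$, $(0,-\omega)$, and $(\lambda_1,\lambda_2)$.

Call the two levels of attribute 1 *branches*. Each branch has two nests with two products each. Let $T_h$ be the total sales of branch $h$. By (4),
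$$\Pi=\sum_{h=1}^2\big[\Phi_1(q_{h11},q_{h12})+\Phi_2(q_{h21},q_{h22})\big]+e_1T_1+e_2T_2+H(T_1,T_2). \tag{11}$$
Here $H$ is as in Lemma 4 with $\gamma=\nu-\mu$ and $\gamma'=\nu$, and
$$\Phi_1(x,y)=\lambda_1x+\lambda_2y+f(x)+f(y)-(\mu-\sigma)(x+y)\ln(x+y),$$
$$\Phi_2(x,y)=\Phi_1(x,y)-\omega(x+y).$$
We choose the parameters so that nest 1 is indifferent about adding its second product, which adds about $\xi$ to sales, and nest 2 is indifferent about opening, which adds $w$.

*Step 1: choose a large volume for the leading product.* Fix $\eta\in(0,\sigma/2)$, and let $V$ minimize $C(x)+\eta x\ln x-\ell x$ over $x\ge0$. A minimizer exists because this function is lower semicontinuous and coercive. Moreover, $V\to\infty$ as $\ell\to\infty$, since for any fixed $B$ the point $B+1$ eventually gives a lower value than every point of $[0,B]$. We can therefore choose a sequence of pairs $(\eta,V)$ with $\eta\to0$ and $0<V\to\infty$. All limits below are taken along this sequence.

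Let $K(x)=x\ln(x/V)-x+V$. This function is convex and nonnegative, and it vanishes only at $V$. It satisfies $K(V+v)\le v^2/(2V)$ for $v\ge0$. Also, $VK(V+v)\to v^2/2$ uniformly for $v$ in bounded sets.

The first-order condition at $V$ is $\ell=C'(V)+\eta(\ln V+1)$. The minimality of $V$ and the concavity of $C$ then give
$$-\eta K(x)\le C(x)-C(V)-C'(V)(x-V)\le0\qquad(x\ge0).$$
Hence $D(x)=f(V)+f'(V)(x-V)-f(x)$ satisfies
$$(\sigma-\eta)K(x)\le D(x)\le\sigma K(x). \tag{12}$$

*Step 2: make nest 1 indifferent.* Let $E(x,y)=D(x)+(\mu-\sigma)K(x+y)\ge0$, and define
$$\beta=\min_{x\ge0,\ y>0}\Big\{\sigma\ln y+A(y)+\frac{E(x,y)}{y}\Big\}. \tag{13}$$
The minimum is attained. Indeed, the objective is lower semicontinuous, it tends to infinity uniformly in $x$ as $y\to0$ or $y\to\infty$, and it tends to infinity as $x\to\infty$ with $y$ in a compact set. Set
$$\lambda_1=\mu(\ln V+1)+C'(V),\qquad\lambda_2=(\mu-\sigma)(\ln V+1)+\beta .$$
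Since $\lambda_1=(\mu-\sigma)(\ln V+1)-f'(V)$, substitution gives
$$\Phi_1(x,y)-\Phi_1(V,0)=\beta y+f(y)-E(x,y).$$
By (12) and (13), the right side is nonpositive. The maximizers of $\Phi_1$ are exactly $(V,0)$ and the minimizers in (13).

*Step 3: measure the added sales.* For each member of the sequence, take any minimizer $(x,y)$ in (13). We show that $x+y-V\to\xi$.

Let $L=\sigma\ln z+A(z)$. Evaluating (13) at $(V,z)$ gives
$$L\le\beta\le L+\frac{(\mu-\sigma)z}{2V}.$$
It follows that $\sigma\ln y+A(y)\to L$ and $E(x,y)/y=O(1/V)$. Since $z$ is the unique minimizer of a function that tends to infinity at both ends of $(0,\infty)$, we get $y\to z$. Thus $E(x,y)=O(1/V)$, and (12) gives $K(x)=O(1/V)$. The properties of $K$ in Step 1 imply that $x-V$ is bounded.

Given $y$, the point $x$ minimizes $E(\cdot,y)$. By (12), uniformly for $v$ in bounded sets,
$$VE(V+v,y)\to\tfrac12\sigma v^2+\tfrac12(\mu-\sigma)(v+z)^2 .$$
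Every limit point of $x-V$ minimizes this quadratic. So $x-V\to-(\mu-\sigma)z/\mu$ and $x+y-V\to\xi$. The minimizers were chosen arbitrarily, so the convergence is uniform over them.

A nonnegative concave function on $(0,\infty)$ is nondecreasing, so $C'(V)\ge0$. Hence $\lambda_1\to\infty$ and $\lambda_1-\lambda_2\to\infty$. Fix $0<\varepsilon<\min\{\xi,\,w/2,\,|\xi-w|\}$. Then fix a member of the sequence for which $\lambda_1>\lambda_2$, $\lambda_1>\mu\ln w+A(w)$, and every minimizer in (13) satisfies
$$x>0,\qquad|x+y-V-\xi|<\varepsilon. \tag{14}$$

*Step 4: make nest 2 indifferent.* Set $\omega=\lambda_1-\mu\ln w-A(w)>0$. Because $(x+y)\ln(x+y)\ge x\ln x+y\ln y$,
$$\Phi_2(x,y)\le x[\lambda_1-\omega-\mu\ln x-A(x)]+y[\lambda_2-\omega-\mu\ln y-A(y)],$$
where a term with zero sales is zero. Equality holds when $y=0$. The first bracket is nonpositive and vanishes only at $x=w$. The second is strictly negative. So the maximizers of $\Phi_2$ are exactly $(0,0)$ and $(w,0)$.

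*Step 5: give the branches different totals.* By Steps 2–4, the maximizers of $\Phi_1+\Phi_2$ in a branch are of the following four kinds, and each kind occurs. Products are written as (nest, position).

| Kind | Products offered | Total sales |
|---|---|---|
| I | $(1,1)$ | $V$ |
| II | $(1,1),(2,1)$ | $V+w$ |
| III | $(1,1),(1,2)$ | within $\varepsilon$ of $V+\xi$ |
| IV | $(1,1),(1,2),(2,1)$ | within $\varepsilon$ of $V+\xi+w$ |

By the choice of $\varepsilon$, maximizers of different kinds have different totals. Take one maximizer of kind II and one of kind III, and let $\bar T_1>\bar T_2$ be their totals in decreasing order. Choose $M>\bar T_1+\bar T_2$, and obtain $e_1>e_2$ from Lemma 4 for these totals.

This pair of allocations maximizes both brackets in (11), and it also maximizes $e_1T_1+e_2T_2+H$. Every optimal solution must therefore do the same. Its branch totals are $\bar T_1$ and $\bar T_2$, so one branch is of kind II and the other is of kind III. Neither of these product sets contains the other. In a staircase, the set offered in branch 1 contains the set offered in branch 2. Hence no optimal assortment is a staircase. □
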